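\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\fJ}{\mathfrak{J}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Open regions of phase coexistence in a two-dimensional\\ quantum Stag Hunt with three or four strategies}
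\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the noisy Eisert--Wilkens--Lewenstein (\textit{EWL}) Stag Hunt is played on the square lattice with the two strategies $\sQ$ and $\sD$, the population is an Ising model, and its phases coexist only on a neutrality line $\fH=0$ in the plane of entanglement and decoherence. We prove that one additional quantum strategy can replace this line by a region. The added strategy is a slightly detuned copy of $\sQ$, and it is strictly dominated by $\sQ$. For phase damping, depolarization and amplitude damping, and for all sufficiently large inverse strategic noise $\beta$, nearest neighbor logit dynamics has both a $\sQ$ phase and a $\sD$ phase throughout an explicit strip near each interior point of the neutrality line. The strip is exponentially narrow in $\beta$ and lies on the side where $\sQ$ is risk dominant. The result extends to an open family of symmetric $3\times3$ games. The Gibbs phase rule thus fails for a dynamics that has every symmetry of the lattice, because diagonal domain walls move in favor of $\sD$ while walls close to an axis move in favor of $\sQ$. Under an explicit condition on the channel, we also construct four mixed Pauli strategies with an open coexistence region that does not shrink as $\beta\to\infty$. All results concern these finite strategy sets at large $\beta$.
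\end{abstract}

\section{Introduction}

A population whose members repeatedly choose noisy best responses to their neighbors is a kinetic spin system. If the game has a potential, the dynamics is reversible and its long-run behavior is described by Gibbs measures \cite{Blume,SB}. Every symmetric game with two strategies is of this kind. For a coordination game on the square lattice one obtains the Ising ferromagnet, in which the risk-dominant convention prevails and two conventions coexist only when the field is tuned to zero.

Quantum games have been brought into this framework by keeping two strategies at a time \cite{SaB,Tah}. In particular, Tah \cite{Tah} placed a noisy \textit{EWL} Stag Hunt \cite{EWL,FA} on each bond of the square lattice and allowed the strategies $\sQ=i\bZ$ and $\sD=i\bY$. That work gives the coupling $\fJ(\Gamma,p)$ and the field $\fH(\Gamma,p)$ as functions of the entangling parameter $\Gamma$ and the decoherence strength $p$, and locates a first-order coexistence line on the curve $\fH=0$. It leaves larger strategy spaces and non-equilibrium spatial dynamics open.

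These two problems are linked. The dependence of \textit{EWL} equilibria on the strategy set is well known \cite{BH}, and larger sets have been simulated on networks \cite{Li}. But with a third quantum strategy the game generally has no potential. There is then no Hamiltonian, and there is no free energy whose comparison could decide between two phases.

The question considered here is whether the Ising phase diagram nevertheless keeps its form. One might expect an extra strategy that is almost never played to shift the coexistence line slightly and to do nothing else. We show that it can give the line a positive width. The reasoning follows the chain
\begin{equation}
\text{channel}\ \to\ \text{non-potential payoffs}\ \to\ \text{slope-dependent wall velocity}\ \to\ \text{two stable phases}.
\end{equation}
Coexistence on an open set of parameters is known from Toom's automaton \cite{Toom,BG}, whose rule singles out a direction. A player in a symmetric game treats all four neighbors alike, so that mechanism is not available.

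There are three results. Theorem~\ref{th1} treats an open family of symmetric $3\times3$ games, each a coordination game with one strictly dominated strategy added. For large $\beta$ it proves coexistence in an explicit, exponentially small interval of positive fields. Theorem~\ref{th2} applies this to the \textit{EWL} Stag Hunt with a slightly detuned copy of $\sQ$, near every interior point of every neutrality branch of Ref.~\cite{Tah}. Three is the smallest number of strategies for which this can happen. Theorem~\ref{th3} shows that four suitably chosen mixed strategies give a coexistence region that stays fixed as $\beta\to\infty$, under a condition that holds, for example, for phase damping with any $\Gamma>0$ and $p<1$.

\section{Theory}

\subsection{The noisy \textit{EWL} encounter}

We use the conventions of Ref.~\cite{Tah}. The Pauli matrices are $\bI,\bX,\bY,\bZ$. Two qubits start in $|00\rangle$ and pass through the entangler $\mathcal J=\exp(-\tfrac i2\Gamma\,\bY\otimes\bY)$, where $0\le\Gamma\le\pi/2$. Each player acts on one qubit, $\mathcal J^\dagger$ is applied, and the qubits are measured. The row player receives $4,0,3,2$ for the outcomes $00,01,10,11$. A channel of strength $p$ acts on each qubit, either before the players (\textit{resource} noise) or after them (\textit{post-strategy} noise).

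Write $\Pi(\mathsf A,\mathsf B)$ for the expected payoff of $\mathsf A$ against $\mathsf B$. For any symmetric game containing strategies called $\sQ$ and $\sD$, define $\fJ$ and $\fH$ by
\begin{equation}\label{JH}
\Pi(\sQ,\sQ)-\Pi(\sD,\sQ)=2(\fJ+\fH),\qquad \Pi(\sD,\sD)-\Pi(\sQ,\sD)=2(\fJ-\fH).
\end{equation}
Table~\ref{tab} lists their values. It also gives the factor $\varkappa$ by which the channel multiplies two-qubit coherences. We put $\fg=\varkappa\sin^2\Gamma$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
channel, placement & $\fJ$ & $4\fH$ & $\varkappa$\\
\midrule
phase damping, either & $\frac34$ & $(6-5p)\sin^2\Gamma-1$ & $1-p$\\
depolarizing, either & $\frac34(1-p)^2$ & $(1-p)[(6-5p)\sin^2\Gamma-1]$ & $(1-p)^2$\\
amplitude, resource & $\frac34[1-2p(1-p)(1-\mathfrak c)]$ & $(1-p)(5-6\mathfrak c^2)-p\mathfrak c$ & $1-p$\\
amplitude, post-strategy & $\frac34(1-p)^2$ & $(1-p)(5-6\mathfrak c^2+3p\mathfrak c)$ & $1-p$\\
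\bottomrule
\end{tabular}
\caption{The parameters $\fJ,\fH$ of Ref.~\cite{Tah}, with $\mathfrak c=\cos\Gamma$, and the coherence factor.}\label{tab}
\end{table}

\subsection{Logit dynamics \& stable phases}

Each site $x$ of the infinite square lattice holds a strategy $\sigma_t(x)$ from a finite set and has an independent Poisson clock of rate one. When the clock rings, the site adopts $\mathsf A$ with probability proportional to
\begin{equation}\label{logit}
\exp\Big[\beta\sum_{y\sim x}\Pi\big(\mathsf A,\sigma_t(y)\big)\Big].
\end{equation}
This is the logit dynamics of Blume \cite{Blume}. More generally, a \textit{rule} assigns a probability distribution on strategies to each configuration of the four neighbors. A rule is \textit{symmetric} if it depends only on how many neighbors play each strategy. The distance between two rules is the largest total variation distance between corresponding distributions.

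We call $\mathsf A$ \textit{$\delta$-stable} if the process started with $\mathsf A$ everywhere satisfies
\begin{equation}
\Pr[\sigma_t(x)\ne\mathsf A]\le\delta\qquad\text{for all $x$ and all $t\ge0$}.
\end{equation}
In that case a weak limit point of the time averages is a stationary measure in which each site plays $\mathsf A$ with probability at least $1-\delta$. Two $\delta$-stable strategies with $\delta<1/2$ therefore give two distinct phases.

For the set $\{\sQ,\sD\}$ with $\fJ>0$, Eq.~\eqref{logit} is Glauber dynamics for the Ising ferromagnet in the field $4\fH$. It has a unique stationary measure whenever $\fH\ne0$ \cite[Ch.~IV]{Liggett}.

\section{Exact interactions \& coexistence regions}

\subsection{One dominated strategy}

Add a third strategy $\sM$ and define
\begin{equation}\label{params}
\begin{gathered}
a=\Pi(\sQ,\sQ)-\Pi(\sM,\sQ),\quad a_\sD=\Pi(\sQ,\sD)-\Pi(\sM,\sD),\quad a_\sM=\Pi(\sQ,\sM)-\Pi(\sM,\sM),\\
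w=[\Pi(\sQ,\sQ)-\Pi(\sD,\sQ)]-[\Pi(\sQ,\sM)-\Pi(\sD,\sM)].
\end{gathered}
\end{equation}
The first three numbers are the costs of playing $\sM$ instead of $\sQ$. The last measures how strongly an $\sM$ neighbor encourages defection. If a site has $n_\sQ,n_\sD,n_\sM$ neighbors of the three types, its total payoffs satisfy
\begin{equation}\label{diffs}
\Pi_\sQ-\Pi_\sD=4\fJ(2-n_\sD)+8\fH-wn_\sM,\qquad
\Pi_\sQ-\Pi_\sM=an_\sQ+a_\sD n_\sD+a_\sM n_\sM .
\end{equation}
We consider the open set of games with
\begin{equation}\label{cond}
0<a<a_\sD,\qquad a<2a_\sM,\qquad 8|\fH|<w,\qquad 15a+w<\fJ .
\end{equation}
In all of them $\sQ$ strictly dominates $\sM$.

\begin{theorem}\label{th1}
Let $\mathcal K$ be a compact set of symmetric three-strategy games satisfying Eq.~\eqref{cond}. There is $\beta_0$ such that the following holds for every game in $\mathcal K$ and every $\beta\ge\beta_0$, with $\eps=e^{-4\beta a}$.
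\begin{itemize}
\item[(i)] If $8\beta\fH\ge1.01\,\eps$, then $\sQ$ is $\sqrt\eps$-stable.
\item[(ii)] If $8\beta\fH\le1.03\,\eps$, then $\sD$ is $\sqrt\eps$-stable.
\end{itemize}
Both statements remain true if each site uses its own rule, within distance $\eps^{15}$ of the logit rule.
\end{theorem}

The two ranges overlap, and in the overlap both phases exist.

\subsection{A detuned quantum strategy}

In the \textit{EWL} game take $\sM=\sQ\,e^{-i\varphi\bZ}$, which belongs to the original two-parameter family of Ref.~\cite{EWL}. For every channel and placement in Table~\ref{tab}, Appendix~\ref{appA} gives
\begin{equation}\label{ewlparams}
(a,\ a_\sD,\ a_\sM,\ w)=\fg\sin^2\varphi\ \,(2,\ 3,\ 8\cos^2\varphi-2,\ 5).
\end{equation}

\begin{theorem}\label{th2}
Fix a row of Table~\ref{tab}, a detuning $0<\varphi\le1/10$, and a point $(\Gamma_0,p_0)$ with $\fH=0$, $0<\Gamma_0<\pi/2$ and $0\le p_0<1$. There are an open neighborhood $\mathcal U$ of this point and a number $\beta_0$ such that, for every $\beta\ge\beta_0$, the set
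\begin{equation}\label{strip}
\Big\{(\Gamma,p)\in\mathcal U:\ 1.01<8\beta\,\fH\,e^{8\beta\fg\sin^2\varphi}<1.03\Big\}
\end{equation}
is nonempty and open. At each of its points, both $\sQ$ and $\sD$ are $e^{-4\beta\fg\sin^2\varphi}$-stable for the logit dynamics with strategies $\{\sQ,\sM,\sD\}$.
\end{theorem}

\subsection{Four mixed strategies}

A \textit{mixed Pauli strategy} applies a random Pauli matrix, drawn afresh in each encounter.

\begin{theorem}\label{th3}
Fix a row of Table~\ref{tab} and a point $(\Gamma_0,p_0)$ at which $\fg>0$ and $|\fH-\frac54\fg|<\fJ$. There are mixed Pauli strategies $\sE_0,\dots,\sE_3$, a neighborhood $\mathcal V$ of their $4\times4$ payoff matrix, and constants $c,\beta_0>0$ with the following property. For every symmetric game with payoff matrix in $\mathcal V$ and every $\beta\ge\beta_0$, both $\sE_0$ and $\sE_3$ are $e^{-c\beta}$-stable. In particular, two phases coexist on a neighborhood of $(\Gamma_0,p_0)$ that does not depend on $\beta\ge\beta_0$.
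\end{theorem}

For phase damping $\fH-\frac54\fg=-\frac14\cos^2\Gamma$, so the hypothesis holds whenever $\Gamma_0>0$ and $p_0<1$. For depolarization it holds whenever $\Gamma_0>0$ and $p_0<2/3$.

\section{Interface technique}

\subsection{From a moving wall to a stable phase}

Divide the strategies into \textit{right} and \textit{wrong} ones, and apply the same words to the sites that play them. Let $|x|$ be the graph distance from the origin. The next statement is a quantitative form of Toom's stability argument, and is proved in Appendix~\ref{appC}.

\begin{proposition}\label{toom}
Let $P$ be a symmetric rule with at most four strategies that returns a right strategy whenever all four neighbors are right. Let $T\ge1$, $0<v\le1$, $r=\lceil20T\rceil$, and let $f$ be linear with $|f(y)|\le2|y|$. Suppose that under $P$ the origin is wrong at time $T$ with probability at most $\delta$, for every initial configuration whose wrong sites lie in
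\begin{equation}\label{cap}
\{y:\ |y|\le r,\ f(y)\ge-vT\}.
\end{equation}
If each site uses a rule within distance $\zeta$ of $P$, and no site is wrong initially, then
\begin{equation}\label{toombound}
\Pr[x\text{ is wrong at time }t]\le C_0\,T^2v^{-3}\big(\delta+\zeta T^3+e^{-T}\big)
\end{equation}
for all $x$ and $t$, where $C_0$ is an absolute constant.
\end{proposition}

Each phase thus needs only \textit{one} direction in which it advances against an arbitrary configuration. The rest of this section finds these directions for Theorem~\ref{th1}.

\subsection{Idealized rules \& the barrier}

Give $\sQ$ and $\sM$ the sign $+$, and $\sD$ the sign $-$. Fix the sign $s=\pm$ of the phase to be protected, and set $b=1.005$ if $s=+$ and $b=1.035$ if $s=-$. Let $q$ be the probability that an update returns the sign $+$, and $q_\sM$ the probability that it returns $\sM$. For small $\eta$ and $0<\eps\le\eta^3$, a symmetric rule is an \textit{$(\eps,\eta)$-rule} if it satisfies the following.
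\begin{itemize}
\item[(R1)] $q=1$ when $n_\sD\le1$, and $q=0$ when $n_\sD\ge3$.
\item[(R2)] When $n_\sD=2$ and $n_\sM=0$, the number $\varpi:=s(2q-1-b\eps/2)$ is nonnegative. When $n_\sD=2$ and $n_\sM\ge1$, we have $q\le\eta$.
\item[(R3)] $|q_\sM-\eps\one_{n_\sD=0}|\le\eta\eps$ when $n_\sM=0$, and $q_\sM\le\eta\sqrt\eps$ in all cases.
\end{itemize}
A site with $n_\sD=2$ is called a \textit{tie}.

Label the site $(x_1,x_2)$ by $(i,k)=(x_1-x_2,\,x_1+x_2)$. Its \textit{upper} neighbors are $(i\pm1,k+1)$ and its \textit{lower} neighbors are $(i\pm1,k-1)$. A \textit{path} is a two-sided integer sequence $h=(h_i)$ with $h_i+i$ odd and $|h_{i+1}-h_i|=1$. The site $(i,k)$ is \textit{below} the path if $k<h_i$, and \textit{above} it otherwise. It is a \textit{corner} if $h_{i-1}=h_{i+1}=k$. The lower neighbors of a corner are below the path and its upper neighbors are above. Every other site has at least three neighbors on its own side.

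The \textit{protected side} is below the path if $s=+$ and above it if $s=-$. Let $\Omega$ be the set of pairs $\omega=(\sigma,h)$ in which every protected site has sign $s$. Nothing is assumed about the other side. Let $\sigma$ follow an $(\eps,\eta)$-rule. Whenever a corner $(i,k)$ is updated and receives the sign $\pm$, set $h_i=k\pm1$. By (R1) the pair stays in $\Omega$, so the path is a barrier that the opposite sign cannot cross.

Given $m\in(-1,1)$ and $\lambda>0$, we follow the barrier through
\begin{equation}\label{Z}
Z(t)=\Ex\sum_i\exp\big[-s\lambda\,(h_i(t)-mi)\big].
\end{equation}

\begin{proposition}\label{front}
For each $s$ there are $m\in(-1,1)$ and $K,c,C,\eta_0>0$ such that, with $\lambda=K\eps$,
\begin{equation}
Z(t)\le Ce^{-c\lambda\eps t}Z(0)\qquad(t\ge0)
\end{equation}
for every $(\eps,\eta)$-rule with $\eta\le\eta_0$ and every initial pair in $\Omega$ with $Z(0)<\infty$.
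\end{proposition}

\subsection{The drag of a single $\sM$ player}

To leading order, ties are fair and the steps of the path perform the symmetric exclusion process. Let $\pi_\rho$ be the measure on paths under which $h_0$ has counting measure on the odd integers and the steps are independent, each going up with probability $\rho$. The mean slope is $\mu=2\rho-1$. The value $\rho=1/2$ describes a diagonal wall, and $\rho=0,1$ describe walls along the lattice axes.

Suppose that $\sQ$ is played below the path and $\sD$ above it. An $\sM$ player then appears at the origin mainly on the event $B=\{h_{-1}\ge2,\ h_1\ge2\}$, and survives for an exponential time of mean one. During that time the path follows the \textit{pinned dynamics}: the origin is not updated, the sites $(\pm1,1)$ receive the sign $-$ whenever they are updated as corners, and all other corners receive fair signs. Let $\ft\in\{0,1,2\}$ count the corners among $(\pm1,1)$, and define
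\begin{equation}\label{A}
A(\rho)=\int_B\pi_\rho(dh)\int_0^\infty e^{-u}\,\Ex^{\rm pin}_h[\ft(u)]\,du .
\end{equation}

\begin{lemma}\label{drag}
The function $A$ is continuous on $[0,1]$ and vanishes at both ends. Moreover,
\begin{equation}
\lim_{\rho\downarrow0}\frac{A(\rho)}{\rho(1-\rho)}=1,\qquad \frac{A(1/2)}{1/4}\ge\frac{67\sqrt3}{112}>1.036 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{appB}. The function
\begin{equation}
G(\rho)=b\,\rho(1-\rho)-A(\rho)
\end{equation}
will play the role of the wall velocity in units of $\eps$. By Lemma~\ref{drag}, $sG(\rho_s)>0$ for $\rho_-=1/2$ and for some small $\rho_+>0$. Put $m=2\rho_s-1$. By continuity we can fix $K$ large and $c>0$ small so that
\begin{equation}\label{Kc}
\tfrac K2(\mu-m)^2+sG(\rho)\ge2c\qquad\text{for all }\rho\in[0,1].
\end{equation}

\subsection{Proof of Proposition~\ref{front}}

Constants $C$ may change from line to line. They do not depend on the rule or on the initial pair.

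\medskip\noindent\textit{Step 1: an exact derivative.}
Put $f(i,k)=s(k-mi)$, and let $\tau_x$ be the translation that moves the site $x$ to the origin. Define a measure on $\Omega$ by
\begin{equation}
N_t(F)=\sum_xe^{-\lambda f(x)}\,\Ex F(\tau_x\omega_t).
\end{equation}
Let $S_u$ be the semigroup of the pair process. Directly from the definition, for odd $j$,
\begin{equation}\label{Nprops}
N_{t+u}=N_tS_u,\qquad N_t(F\circ\tau_y)=e^{\lambda f(y)}N_t(F),\qquad N_t(h_0=j)=e^{s\lambda j}Z(t).
\end{equation}
Let $\chi$ be the indicator that the origin is a corner. From now on $q$ and $q_\sM$ refer to the origin.

Write $y_i=e^{-s\lambda h_i}$ and $\bar y_i=(y_{i-1}+y_{i+1})/2$. If column $i$ has no corner, then $\bar y_i=y_i\cosh\lambda$ and $y_i$ has no drift. If it has a corner, whose update gives $+$ with probability $q_i$, the drift of $y_i$ is $\bar y_i[\cosh\lambda-s(2q_i-1)\sinh\lambda]-y_i$. In both cases the drift equals
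\[
\frac{\bar y_i}{\cosh\lambda}-y_i+\one_{\rm corner}\,\bar y_i\sinh\lambda\,[\tanh\lambda-s(2q_i-1)].
\]
Multiplying by $e^{s\lambda mi}$ and summing over $i$ gives
\begin{equation}\label{Zprime}
Z'=\Big(\frac{\cosh\lambda m}{\cosh\lambda}-1\Big)Z+\sinh\lambda\ N_t\big(\chi\,[\tanh\lambda-s(2q-1)]\big).
\end{equation}
Termwise differentiation is justified because each $h_i$ jumps by $\pm2$ at rate at most one. For the same reason $|Z'|\le C\lambda Z$.

\medskip\noindent\textit{Step 2: a limit measure.}
Let $L=\eps^{-1/2}$. Since $|Z'|\le C\lambda Z$, it suffices to show, for small $\eta$, that
\begin{equation}\label{goal}
Z(t_0+L)\le(1-c\lambda\eps L)\,Z(t_0)\qquad\text{whenever }t_0\ge1/\eps .
\end{equation}
Suppose that this fails along a sequence of rules, initial pairs and times $t_0$ with $\eta\to0$. All limits below are taken along a subsequence of it. Define
\[
\bar N=\frac1{LZ(t_0)}\int_{t_0}^{t_0+L}N_t\,dt .
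\]
Since $\lambda L\to0$, we have $Z(t)/Z(t_0)\to1$ uniformly on this interval. Each set $\{h_0=j\}$ is compact and open in $\Omega$. We may therefore assume that $\bar N$ converges weakly on each of them to a measure $N$. By Eq.~\eqref{Nprops}, $N$ is translation invariant and $N(h_0=j)=1$.

We may also assume that $\varpi\to\varpi_0$. The rules then converge to a limit rule. It obeys (R1), never returns $\sM$, and returns $\sD$ at ties with an $\sM$ neighbor. Its other ties are fair if $\varpi_0=0$.

Put $W=e^{-|h_0|/8}$, and call $F$ \textit{admissible} if it is continuous and $|F|/W$ is bounded. Eq.~\eqref{Nprops} gives $N_t(W)\le CZ(t)$, and $\bar N(F)\to N(F)$ for admissible $F$. Shifting the time window by a fixed amount does not change this limit, because $L\to\infty$.

Let $\hat S_u$ be the semigroup with the clock at the origin switched off, and let a superscript $0$ denote the limit rule. Since $e^{1/4}-1<1/3$,
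\begin{equation}\label{W}
S_uW\le e^{u/3}W,\qquad \hat S_uW\le e^{u/3}W .
\end{equation}
If the path is encoded by recording the side of each site, the pair is a finite-range particle system with bounded rates. Hence both semigroups preserve admissible functions, and $S_uF\to S_u^0F$ and $\hat S_uF\to\hat S_u^0F$ uniformly on each set $\{h_0=j\}$ \cite[Ch.~I]{Liggett}. Passing to the limit in $N_{t+u}=N_tS_u$ shows that $N$ is stationary for the limit rule.

Finally, let $\rho_t$ be the $N_t$-conditional probability of $h_1-h_0=1$ given $h_0=j$. By Eq.~\eqref{Nprops} it does not depend on $j$. Evaluating $N_t(h_1=0)$ first by translating the event $\{h_0=1\}$, and then by summing over $h_0=\pm1$, gives
\begin{equation}\label{slope}
e^{-s\lambda m}=\rho_te^{-s\lambda}+(1-\rho_t)e^{s\lambda},\qquad\text{so that}\qquad 2\rho_t-1=m+O(\lambda).
\end{equation}

\medskip\noindent\textit{Step 3: the $\sM$ players.}
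Let $\one_\sM$ indicate that the origin plays $\sM$. Write $F^\sM(\omega)$ for the value of $F$ after the origin has been updated to $\sM$. Conditioning on the last ring at the origin gives, for admissible $F$,
\begin{equation}\label{lastring}
N_t(\one_\sM F)=\int_0^te^{-u}\,N_{t-u}\big(q_\sM\,(\hat S_uF)^\sM\big)\,du+e^{-t}N_0(\one_\sM\hat S_tF).
\end{equation}
We have $N_{t-u}(W)\le Ce^{C\lambda u}Z(t)$. By Eq.~\eqref{W}, for $t\ge1/(2\eps)$ the last term and the part of the integral with $u\ge1/(2\eps)$ are both $o(\eps)Z(t)$. The bound $q_\sM\le\eta\sqrt\eps$ now gives
\begin{equation}\label{crude}
N_t(\one_\sM W)\le C\eta\sqrt\eps\,Z(t)\qquad\text{for }t\ge1/(2\eps).
\end{equation}
By translation, the same bound holds for an $\sM$ at any fixed site. In particular, $N$-almost every configuration contains no $\sM$.

Let $B'$ be the event that all four neighbors of the origin play $\sQ$. By (R3),
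\[
|q_\sM-\eps\one_{B'}|\le\eta\eps+\eta\sqrt\eps\,\one_{n_\sM\ge1}.
\]
Insert this in Eq.~\eqref{lastring} for $t\ge1/\eps$. By Eq.~\eqref{crude} the error is $o(\eps)Z(t)$. Dominated convergence in $u$ then yields
\begin{equation}\label{Mlimit}
\eps^{-1}\bar N(\one_\sM F)\ \to\ \int_0^\infty e^{-u}\,N\big(\one_{B'}(\hat S^0_uF)^\sM\big)\,du .
\end{equation}

Let $\theta$ indicate that a lower neighbor of the origin plays $\sM$. Expand $\theta$ by inclusion--exclusion, and in each term translate an $\sM$ player to the origin. The term with two $\sM$ players contributes zero to Eq.~\eqref{Mlimit}, because the limit rule creates none. Hence
\begin{equation}\label{calA}
\eps^{-1}\bar N(\chi\theta)\ \to\ \mathcal A:=\int_0^\infty e^{-u}\,N\big(\one_{B'}(\hat S^0_u\ft)^\sM\big)\,du<\infty .
\end{equation}

\medskip\noindent\textit{Step 4: identification of the limit.}
Say that a corner is a \textit{contact} if one of its two unprotected neighbors has sign $s$. Let $\gamma$ indicate a contact at the origin. At a contact $s(2q-1)=1$. Every other corner is a tie whose upper neighbors play $\sD$. Checking the four values of $(\gamma,\theta)$ against (R2) gives, for small $\eta$,
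\begin{equation}\label{pointwise}
s\chi(2q-1)\ \ge\ s\chi\Big(\frac{b\eps}2-\theta\Big)+\frac14(\gamma+\varpi\chi)(1-\theta)-3\eta\,\chi\theta .
\end{equation}
Integrate Eq.~\eqref{Zprime} over the time window and divide by $\lambda\eps LZ(t_0)$. The failure of Eq.~\eqref{goal}, together with Eqs.~\eqref{calA} and \eqref{pointwise}, gives
\begin{equation}\label{master}
\begin{split}
-c\ \le\ &K\Big[N(\chi)-\frac{1-m^2}2\Big]-s\Big[\frac b2N(\chi)-\mathcal A\Big]\\
&-\frac14\limsup\ \eps^{-1}\bar N\big((\gamma+\varpi\chi)(1-\theta)\big).
\end{split}
\end{equation}
The last term must be finite. Therefore $N(\gamma)=0$ and $\varpi_0N(\chi)=0$.

By translation invariance and stationarity, the limit process started from $N$ never has a contact or an $\sM$ player. If $\varpi_0>0$ it has no corners at all. In either case all of its corners are fair ties. The steps of the path thus evolve autonomously, with neighboring steps exchanged at rate $1/2$.

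The path marginal of $N$ is counting measure for $h_0$ times a probability law for the steps, and that law is stationary for this exclusion process. Every stationary law of the symmetric simple exclusion process on the integers is a mixture of homogeneous Bernoulli measures \cite[Ch.~VIII, Sec.~1]{Liggett}. The path marginal is therefore $\int\pi_\rho\,\nu(d\rho)$ for a probability measure $\nu$ on $[0,1]$. By Eq.~\eqref{slope},
\begin{equation}\label{moments}
\int\mu\,d\nu=m,\qquad N(\chi)=\int2\rho(1-\rho)\,d\nu=\int\frac{1-\mu^2}2\,d\nu .
\end{equation}

It remains to control the unprotected side. Almost every path either is straight or has infinitely many steps of both kinds in both directions. Suppose that, with positive $N$-measure, the path $h$ is of the second kind and some unprotected site $z$ has sign $s$. There is a path $h'$, differing from $h$ in finitely many columns, for which $z$ is an unprotected neighbor of a corner $z'$. One can pass from $h$ to $h'$ by finitely many corner moves at sites lying between the two paths, and $z$ is not such a site.

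With positive probability, exactly these sites ring in the required order during a unit of time, and no other ring occurs within distance one of them or of $z'$. As long as there is no contact, each required outcome has positive probability. A contact is therefore produced with positive probability, at the latest when $h'$ is reached near $z'$. This is a contradiction.

Consequently, on paths that are not straight, $N$-almost every configuration has $\sQ$ below the path and $\sD$ above it. There $B'=B$, and the evolution in Eq.~\eqref{calA} is the pinned dynamics. Straight paths never have corners and contribute zero. Thus $\mathcal A=\int A(\rho)\,d\nu$.

\medskip\noindent\textit{Step 5: conclusion.}
Drop the last term of Eq.~\eqref{master} and use Eqs.~\eqref{moments} and \eqref{Kc}:
\[
-c\ \le\ -\int\Big[\frac K2(\mu-m)^2+sG(\rho)\Big]d\nu\ \le\ -2c .
\]
This contradiction proves Eq.~\eqref{goal}, and with it Proposition~\ref{front}. \qed

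\section{Results \& Discussion}

\subsection{The coexistence strip: proofs of Theorems~\ref{th1} and \ref{th2}}

\begin{proof}[Proof of Theorem~\ref{th1}]
All estimates are uniform on $\mathcal K$ as $\beta\to\infty$. Modify the logit rule by moving the probability of $\sD$ to $\sQ$ when $n_\sD\le1$, and by returning $\sD$ when $n_\sD\ge3$. Call the result $P$. It satisfies (R1). By Eqs.~\eqref{diffs} and \eqref{cond}, its distance from the logit rule is at most $2e^{-4\beta(\fJ-w)}\le2\eps^{15}$.

At a tie with $n_\sM=0$, the odds of the sign $+$ are $e^{8\beta\fH}(1+e^{-2\beta(a+a_\sD)})$. Since $a_\sD>a$,
\[
2q-1=\tanh\big(4\beta\fH+o(\eps)\big).
\]
Hence $\varpi\ge0$, with $s=+$ in case (i) and $s=-$ in case (ii). At a tie with $n_\sM\ge1$ we have $q\le2e^{\beta(8\fH-w)}=o(1)$.

Next, $q_\sM=(1+o(1))\eps$ when $n_\sQ=4$. If $n_\sM=0$ and $n_\sD\ge1$, then $q_\sM\le e^{-\beta(3a+a_\sD)}=o(\eps)$. In all cases $q_\sM\le e^{-4\beta\min(a,a_\sM)}=o(\sqrt\eps)$. So $P$ is an $(\eps,\eta)$-rule for some $\eta=o(1)$.

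Call the strategies of sign $s$ right. We apply Proposition~\ref{toom} with
\[
f(i,k)=s(k-mi),\qquad T=\eps^{-9/4},\qquad v=c\eps/2,\qquad \zeta=3\eps^{15}.
\]
Suppose that the wrong sites lie in the set \eqref{cap}. Choose a path with $-vT-C\le s(h_i-mi)<-vT$ for $|i|\le r$, continued so that $sh_i$ increases with $|i|$ outside that range. All protected sites are then right, and $Z(0)\le C(r+\lambda^{-1})e^{\lambda vT}$.

If the origin is wrong at time $T$, it is unprotected, so $e^{-s\lambda h_0(T)}>1$. By Proposition~\ref{front}, this has probability at most
\[
\delta=C(r+\lambda^{-1})\,e^{-c\lambda\eps T/2}=C(r+\lambda^{-1})\exp\big(-\tfrac12cK\eps^{-1/4}\big).
\]
The bound \eqref{toombound} is therefore $O(T^5\eps^{-3}\eps^{15})=O(\eps^{3/4})$. In addition, a site plays $\sM$ with probability at most $\eta\sqrt\eps+\zeta$. The sum is below $\sqrt\eps$ for large $\beta$.
\end{proof}

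\begin{proof}[Proof of Theorem~\ref{th2}]
At $(\Gamma_0,p_0)$ we have $\fg>0$ and $\fH=0$, so Eq.~\eqref{ewlparams} gives the first three conditions in Eq.~\eqref{cond}. It also gives $15a+w=35\fg\sin^2\varphi\le0.35\,\varkappa$. By Table~\ref{tab}, $\fJ\ge\frac38\varkappa$ in the first three rows. In the last row $\fH=0$ forces $p_0\le1/3$, so that $\fJ\ge\frac12\varkappa$. Eq.~\eqref{cond} therefore holds on the closure of a small connected neighborhood $\mathcal U$, and Theorem~\ref{th1} applies with $\eps=e^{-8\beta\fg\sin^2\varphi}$.

Table~\ref{tab} shows that $\partial_\Gamma\fH>0$ at $(\Gamma_0,p_0)$, so $\mathcal U$ contains a point with $\fH>0$. The continuous function $8\beta\fH/\eps$ vanishes at $(\Gamma_0,p_0)$ and exceeds $1.03$ at that point for large $\beta$. Hence the open set \eqref{strip} is nonempty.
\end{proof}

\subsection{A region independent of $\beta$: proof of Theorem~\ref{th3}}

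\noindent\textit{The strategies.}
A mixed Pauli strategy multiplies $\bX,\bY,\bZ$ by numbers $\bm\xi=(\xi_X,\xi_Y,\xi_Z)$. These vectors fill the tetrahedron with vertices $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. Up to a term that depends only on the opponent, Appendix~\ref{appA} gives
\begin{equation}\label{pauli}
\Pi(\bm\xi,\bm\xi')=\mathcal B(\bm\xi,\bm\xi'-\bm\xi_*),\qquad
\mathcal B(\bm\xi,\bm\xi')=\fJ\,\xi_Z\xi_Z'+\frac\fg4\,(5\xi_Y\xi_X'-\xi_X\xi_Y'),
\end{equation}
where $\bm\xi_*=(0,0,(\frac54\fg-\fH)/\fJ)$. All parameters are evaluated at $(\Gamma_0,p_0)$. By hypothesis $\bm\xi_*$ is an interior point of the tetrahedron.

After rescaling the three axes, $\mathcal B(\bm z,\bm z')=z_3z_3'+5z_2z_1'-z_1z_2'$. In these coordinates take
\begin{equation}
\begin{aligned}\bm d_1&=(-1,-5,13),\\ \bm d_2&=(1,-1,2),\\ \bm d_3&=(-3,75,30),\end{aligned}
\qquad\text{so that}\qquad
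\big[\mathcal B(\bm d_k,\bm d_l)\big]_{k,l}=\begin{bmatrix}189&0&540\\36&0&0\\0&432&0\end{bmatrix}.
\end{equation}
For $l=0,\dots,3$ define
\[
\sE_l=\bm\xi_*+\alpha\Big[\sum_{k=1}^l\bm d_k-\tfrac58(\bm d_1+\bm d_2)\Big],
\]
with $\alpha>0$ so small that all four points lie in the tetrahedron. Identify $\sE_l$ with $l$, and let $n_k$ count the neighbors playing at least $k$. The gains in total payoff from the switches $0\to1$, $1\to2$ and $2\to3$ are $\alpha^2$ times
\[
189\big(n_1-\tfrac52\big)+540\,n_3,\qquad 36\big(n_1-\tfrac52\big),\qquad 432\big(n_2-\tfrac52\big).
\]
None of these vanishes, and if one is positive then so are the earlier ones. The best response $\Phi$ is therefore unique and is given by the monotone rule
\begin{equation}\label{Phi}
\Phi\ge1\iff n_1\ge3\ \text{or}\ n_3\ge1,\qquad \Phi\ge2\iff n_1\ge3,\qquad \Phi=3\iff n_2\ge3 .
\end{equation}
The best responses are the same on a neighborhood $\mathcal V$ of the payoff matrix. If $\mathcal V$ is small, the logit rule there is within distance $\zeta=3e^{-c'\beta}$ of $\Phi$, for some $c'>0$.

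\medskip\noindent\textit{The two fronts.}
We return to the coordinates $(x_1,x_2)$. Let $\psi_n(x)$ be $n-3x_1$ clipped to the interval $[0,3]$. If $\psi_{n+1}(x)=k\ge1$, then in $\psi_n$ the left neighbor of $x$ plays $3$ and the two vertical neighbors play at least $k-1$. By Eq.~\eqref{Phi}, $\Phi(\psi_n)\ge\psi_{n+1}\ge\psi_n$.

For the other phase put $\ell=n-3(x_1+x_2)$. Let $\psi_n'(x)$ equal $3,2,1,0$ for $\ell\le0$, $\ell\in\{1,2\}$, $\ell\in\{3,4\}$, $\ell\ge5$, respectively. Two neighbors of $x$ have index $\ell+3$ and two have index $\ell-3$. Hence $\ell\ge0$ implies $n_2\le2$, while $\ell\ge2$ implies $n_1\le2$, and $\ell\ge4$ implies $n_3=0$. It follows that $\Phi(\psi'_n)\le\psi'_{n+1}\le\psi'_n$.

Now run $\Phi$ with Poisson clocks. Put $T_0(x)=0$, and let $T_{n+1}(x)$ be the first ring at $x$ after $\max_{y\sim x}T_n(y)$. If $\sigma_0\ge\psi_0$, then $\sigma_t\ge\psi_0$ at all times, and by induction $\sigma_t(x)\ge\psi_n(x)$ for $t\ge T_n(x)$. The reversed inequalities hold for $\psi'$. The time $T_n(x)$ is a maximum, over at most $4^n$ walks, of sums of $n$ independent exponential variables of mean one. Therefore
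\[
\Pr[T_n(x)>T]\le4^n2^ne^{-T/2}\le e^{-T/5}\qquad\text{for }n=\lfloor T/8\rfloor .
\]

Take $v=1/30$ and translate both profiles to the left by $\lceil vT\rceil$. For large $T$ we have $n\ge3\lceil vT\rceil+5$, so the translated $\psi_n$ equals $3$ at the origin and the translated $\psi_n'$ equals $0$. The hypothesis of Proposition~\ref{toom} then holds with $\delta=e^{-T/5}$ in two cases: when $3$ is the only right strategy and $f=x_1$, and when $0$ is the only right strategy and $f=x_1+x_2$. Choosing $T=\beta$ in Eq.~\eqref{toombound} completes the proof. \qed

\subsection{Relation to previous work}

Coexistence on an open parameter set goes back to Toom \cite{Toom}. Bennett and Grinstein \cite{BG} explained it through the motion of domain walls and identified irreversibility as its source. It has since been studied in directed Ising dynamics \cite{GL}, in other cellular automata \cite{PBSL}, and in driven Ising systems \cite{SLK}. The closest precedent for the mechanism found here is the quadratic contact process, for which Liu, Guo and Evans \cite{LGE} observed numerically that the point of zero wall velocity depends on the orientation of the wall. Irreversible perturbations of Glauber dynamics in the uniqueness regime were treated by Crawford and De Roeck \cite{CDR}.

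The stability theorems of Refs.~\cite{Toom,Gray,SST} concern monotone systems, and Bramson and Gray \cite{BrG} developed a general block comparison. Once its strategies have been found, Theorem~\ref{th3} is a result of this monotone type. Appendix~\ref{appC} adapts the Toom cycles of Swart, Szab\'o and Toninelli \cite{SST} to obtain a bound that is polynomial in the wall velocity.

Theorem~\ref{th1} requires more, since its rule is not monotone for the order $\sD<\sM<\sQ$ and its walls move only on average. The main new ingredients are Proposition~\ref{front}, which controls a wall facing an arbitrary configuration, and Lemma~\ref{drag}. The description of staircase walls by exclusion processes is classical \cite{Rost,LST}. The exponential weight in Eq.~\eqref{Z} is G\"artner's transform \cite{Gartner}, and the passage to a stationary limit follows the local equilibrium method of Ref.~\cite{GPV}.

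In the theory of local interaction games, the selection of risk-dominant conventions is due to Blume \cite{Blume} and Ellison \cite{Ellison}; see also Morris \cite{Morris}. It is known that dominated strategies can change which equilibrium is selected \cite{KW}. It is also known that, with more than two strategies, the selection can depend on the network or on the noise structure \cite{OT,FMP}. Eq.~\eqref{Phi} uses the latter idea within a single lattice, whose axes and diagonals act as two different networks. We are not aware of an earlier proof that nearest neighbor logit dynamics of a symmetric game on the square lattice supports two homogeneous conventions on an open set of payoffs.

\subsection{Role of the entangler}

A symmetric three-strategy game has an exact potential precisely when the cyclic sum
\[
\Pi(\sQ,\sD)+\Pi(\sD,\sM)+\Pi(\sM,\sQ)-\Pi(\sD,\sQ)-\Pi(\sM,\sD)-\Pi(\sQ,\sM)=a_\sD-a+w
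\]
vanishes. For the detuned strategy it equals $6\varkappa\sin^2\Gamma\sin^2\varphi$. The irreversibility is thus produced by the entangler and weakened by the channel. At $\Gamma=0$ the strategies $\sM$ and $\sQ$ have identical payoffs, and the signs again form an Ising model. The theorems need only $\fg>0$, however, which does not require the noisy resource to remain entangled. Once the payoff table is fixed, the lattice process is classical \cite{vEP,Tah}.

\section{Conclusion}

The confinement of phase coexistence to a neutrality line is a consequence of allowing only two strategies. A strictly dominated third strategy, played with exponentially small frequency, slows the advance of $\sQ$ more along diagonal walls than along walls close to an axis. For a range of positive fields each convention then has a direction in which it advances, and both are stable. With four suitably chosen strategies, the same geometry gives a coexistence region that survives the limit of vanishing strategic noise.

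The results have definite limits. The threshold $\beta_0$ in Theorems~\ref{th1} and \ref{th2} comes from a compactness argument and is not explicit. We do not determine the exact edges of the strip or prove uniqueness outside it. The strategies of Theorem~\ref{th3} are constructed for the purpose and need not include $\sQ$ or $\sD$. The phase diagram for the full strategy space $SU(2)$, and the fate of the strip near the Ising critical point, are not addressed here.

\appendix

\section{Payoff calculations}\label{appA}

The row player's payoff operator is $\hat\Pi=\frac94-\frac14\bZ\otimes\bI+\frac54\bI\otimes\bZ+\frac34\bZ\otimes\bZ$. Conjugation by the entangler gives
\[
\mathcal J\hat\Pi\mathcal J^\dagger=(\text{a diagonal operator})+\tfrac14\sin\Gamma\,(5\,\bY\otimes\bX-\bX\otimes\bY).
\]
In the state $\mathcal J|00\rangle$ we have $\langle\bX\otimes\bY\rangle=\langle\bY\otimes\bX\rangle=\sin\Gamma$ and $\langle\bX\otimes\bX\rangle=\langle\bY\otimes\bY\rangle=0$.

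The adjoint of each channel preserves diagonal operators and multiplies $\bX$ and $\bY$ by $\sqrt\varkappa$. Conjugation by a Pauli matrix or by $\sM$ sends $\bZ$ to $\xi_Z\bZ$, with $\xi_Z=\pm1$, and preserves the span of $\bX$ and $\bY$. For such strategies $U,V$ and for either placement,
\begin{equation}\label{split}
\Pi(U,V)=\Pi_{\rm diag}(\xi_Z,\xi_Z')+\frac{\varkappa\sin\Gamma}4\,\big\langle5\,U^\dagger\bY U\otimes V^\dagger\bX V-U^\dagger\bX U\otimes V^\dagger\bY V\big\rangle .
\end{equation}
We have $\sM^\dagger\bX\sM=-\cos2\varphi\,\bX+\sin2\varphi\,\bY$ and $\sM^\dagger\bY\sM=-\cos2\varphi\,\bY-\sin2\varphi\,\bX$. With rows and columns ordered as $\sQ,\sM,\sD$, the second term of Eq.~\eqref{split} is
\[
\fg\begin{bmatrix}1&\cos2\varphi&\frac32\\[2pt] \cos2\varphi&\cos4\varphi&\frac32\cos2\varphi\\[2pt] -\frac32&-\frac32\cos2\varphi&-1\end{bmatrix}.
\]
The first term does not distinguish $\sM$ from $\sQ$, so Eq.~\eqref{params} gives Eq.~\eqref{ewlparams}.

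By Eq.~\eqref{JH}, this matrix contributes $0$ to $\fJ$ and $\frac54\fg$ to $\fH$. Hence $\Pi_{\rm diag}=\fJ\xi_Z\xi_Z'+(\fH-\frac54\fg)\xi_Z$, up to a function of $\xi_Z'$. For Pauli matrices the second term of Eq.~\eqref{split} is $\frac\fg4(5\xi_Y\xi_X'-\xi_X\xi_Y')$. Averaging over independent Pauli choices gives Eq.~\eqref{pauli}.

\section{The drag function: proof of Lemma~\ref{drag}}\label{appB}

\noindent\textit{Regularity.}
For a sequence of steps let
\[
\Psi=\sum_{h_0}\one_B(h)\int_0^\infty e^{-u}\,\Ex_h^{\rm pin}[\ft(u)]\,du,
\]
so that $A(\rho)$ is the Bernoulli average of $\Psi$. As in Eq.~\eqref{W}, $\Ex_h^{\rm pin}[\ft(u)]\le Ce^{u/3-|h_0|/8}$.

Run two paths that agree on the columns $[-n,n]$ with the same clocks and signs. Each end of the interval of agreement retreats by one column at rate at most one. Their values of $\Ex^{\rm pin}[\ft(u)]$ thus differ by at most $Ce^{u/3-n/4}$. Taking the geometric mean of the two bounds, we find that changing the steps outside $[-n,n]$ changes $\Psi$ by at most $Ce^{-n/8}$.

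Let $\Psi_n$ be $\Psi$ evaluated with all those steps set to down. The Bernoulli average of $\Psi_n-\Psi_{n-1}$ is a polynomial in $\rho$ which, together with its derivative, is $O(ne^{-n/8})$ on $[0,1]$. Hence $A$ is continuously differentiable. Since $\Psi$ vanishes on straight paths, $A(0)=A(1)=0$, and $A'(0)$ is the sum of $\Psi$ over all sequences with exactly one up step.

\medskip\noindent\textit{A single kink.}
A path with one up step has the form $h_i=j-i+2\cdot\one_{i>\kappa}$, with $j$ odd. The dynamics preserves $j$ and moves the integer $\kappa$. Corners lie on the line $i+k=j+1$, so $\ft$ can be nonzero only for $j=\pm1$. For $j=-1$ we have $h_1\le0$, and $B$ fails.

For $j=1$, the event $B$ is $\{\kappa\le0\}$, and $\ft=\one_{\kappa\in\{0,1\}}$. The kink jumps to each neighboring position at rate $1/2$, except that $0\to1$ has rate one and $1\to0$ has rate zero. Identify $\kappa$ with $1-\kappa$. The identified process is a reflected symmetric walk, which preserves counting measure. Counting measure on $\{\kappa\le0\}$ projects onto that measure. The mass of $\{0,1\}$ is therefore one at all times, and $A'(0)=1$.

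\medskip\noindent\textit{The diagonal wall.}
Let $\pi$ be $\pi_{1/2}$ restricted to $B$. By reflection symmetry $A(1/2)=2(I_++I_-)$, where $I_\pm$ is the contribution to Eq.~\eqref{A} from the times at which $(1,1)$ is a corner of sign $\pm$. Let $\vartheta$ be the time at which this site acquires the sign $-$. This happens at rate one while it is a corner of sign $+$, and it is never undone. So $I_+=\int\pi(dh)\,\Ex_he^{-\vartheta}$.

After time $\vartheta$ the values $h_0=1$ and $h_1=0$ are frozen. The steps to the right of column $1$ are exchanged at rate $1/2$ on a half-line. The site $(1,1)$ is a corner exactly when the first of these steps is up, as it is at time $\vartheta$. Under the exchanges this particular step performs a reflected random walk on $\{0,1,2,\dots\}$, started at $0$. Its occupation times $g_n$, discounted by $e^{-u}$, satisfy $4g_n=g_{n-1}+g_{n+1}$ for $n\ge1$ and sum to one. Thus $g_n=(\sqrt3-1)(2-\sqrt3)^n$. It follows that $I_-\ge(\sqrt3-1)I_+$, and
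\begin{equation}\label{Ahalf}
A(1/2)\ge2\sqrt3\,I_+ .
\end{equation}

To bound $I_+$, switch off the clock of $(-1,1)$ as well. Corner moves with common clocks and signs preserve the order of paths. This change therefore raises the path and can only delay $\vartheta$. Until $\vartheta$, the modified process makes every corner move that stays in $B$ at rate $1/2$. Its generator $\mathcal L$ is symmetric in $L^2(\pi)$, and $\vartheta$ occurs at rate
\[
V=\one\{(h_{-1},h_0,h_1,h_2)=(2,1,2,1)\},\qquad \pi(V)=\tfrac18 .
\]
The function $U(h)=\Ex_he^{-\vartheta}$ of the modified process solves $(1-\mathcal L+V)U=V$, and $(1-\mathcal L+V)(1-U)=1$. By symmetry,
\begin{equation}\label{var}
I_+\ge\pi(U)=\pi(V)-\pi(VU),\qquad \pi(VU)=2\pi(VU)-\pi\big((1+V)U^2\big)-\mathcal E(U),
\end{equation}
where $\mathcal E(U)=-\pi(U\mathcal LU)$. In $\mathcal E$, each unordered pair of paths related by a corner move contributes half the squared difference of $U$. (One may first freeze the columns $\pm n$, so that these are identities for finite chains, and then let $n\to\infty$ using the regularity bounds above.)

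On $\{V=1\}$ one can always raise $h_0$. On half of this set, where $h_3=2$, one can also raise $h_2$. These two maps are injective and preserve $\pi$. Their images are disjoint from each other and from $\{V=1\}$. In Eq.~\eqref{var} keep only these moves in $\mathcal E$, and keep $U^2$ only on $\{V=1\}$ and the two images. Since $\min_y[y^2+\frac12(x-y)^2]=x^2/3$, a path in $\{V=1\}$ that admits $d$ of the two moves contributes at most
\[
\max_x\Big[2x-\Big(2+\frac d3\Big)x^2\Big]=\frac3{6+d}.
\]
Hence $\pi(VU)\le\frac18\cdot\frac12\big(\frac37+\frac38\big)=\frac18\cdot\frac{45}{112}$, and $I_+\ge\frac18\cdot\frac{67}{112}$. With Eq.~\eqref{Ahalf} this gives $4A(1/2)\ge67\sqrt3/112$. \qed

\section{Stability: proof of Proposition~\ref{toom}}\label{appC}

Attach to each ring two random maps from neighbor configurations to strategies, one realizing $P$ and one realizing the actual rule. They can be coupled so that they differ with probability at most $4^4\zeta$. Call the ring \textit{faulty} if they do. Given $t$, choose times $t_j=t_0+jT$ with $0\le t_0<T$ and $t_n=t$. Step $j$ is the interval $(t_{j-1},t_j]$, where $t_{-1}=0$.

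Call the point $(x,j)$ \textit{bad} if one of the following occurs during step $j$.
\begin{itemize}
\item[(a)] There is a faulty ring within distance $r$ of $x$.
\item[(b)] There are $r$ rings, at increasing times and at successively adjacent sites, ending at $x$.
\item[(c)] We have $j\ge1$, and for at least one choice of sign no site $y$ with $|y-x|\le r$ and $\pm f(y-x)>vT$ is wrong at time $t_{j-1}$. Nevertheless $x$ is wrong at time $t_j$ in the $P$-process started from $\sigma_{t_{j-1}}$ with all sites beyond distance $r$ from $x$ reset to a fixed right strategy.
\end{itemize}
Event (b) has probability at most $(4T)^r/r!\le e^{-T}$. Given the past, event (c) has probability at most $2\delta$, by the hypothesis and the symmetry $y\mapsto-y$. So a point is bad with conditional probability at most $\delta_1=C(\delta+\zeta T^3+e^{-T})$.

Outside event (b), the final strategy at $x$ depends only on the initial strategies and the rings within distance $r$. Say that two points \textit{conflict} if they belong to the same step and are within distance $2r$. Given the past, the bad events of non-conflicting points in one step are independent. Conditioning step by step, any $k$ given points without conflicts are all bad with probability at most $\delta_1^k$.

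Suppose that $x$ is wrong at time $t_j$ and that $(x,j)$ is not bad. Then $j\ge1$, and there are sites $x^\pm$, wrong at time $t_{j-1}$, with $|x^\pm-x|\le r$ and $\pm f(x^\pm-x)>vT$. Starting from a wrong point $(x,n)$ and iterating until bad points are reached, we obtain a finite binary tree whose leaves are labeled by bad points. Order the leaves by placing the $+$ branch before the $-$ branch at each node.

Consider the tree paths from the root to the first leaf, from each leaf to the next, and from the last leaf to the root. Descending a $+$ edge or ascending a $-$ edge increases $f$ by more than $vT$. Call such a move \textit{regular}. The first and last paths contain only regular moves. A path between consecutive leaves contains exactly two other moves, at their common ancestor, and each changes $f$ by at most $2r$.

Let $a_1$ be the first leaf. Given $a_l$, let $b_l$ be the last leaf that conflicts with it (possibly $a_l$ itself), and let $a_{l+1}$ be the leaf after $b_l$. Stop when $b_k$ is the last leaf. No two of $a_1,\dots,a_k$ conflict. Form the closed walk
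\[
\text{root}\to a_1\to b_1\to a_2\to\cdots\to b_k\to\text{root},
\]
jumping directly from $a_l$ to $b_l$ and following the tree otherwise. Each jump changes $f$ by at most $4r$. The total change of $f$ is zero, so the number of regular moves is at most $8kr/(vT)\le168k/v$.

The sequence $(\text{root},a_1,\dots,a_k)$ therefore has total variation at most $Ck/v$ in its step coordinate, and at most $CkT/v$ in each spatial coordinate. The number of integer vectors of length $k$ with $\ell^1$ norm at most $kR$ is at most $[2e(R+1)]^k$. There are thus at most $(CT^2v^{-3})^k$ possible sequences, and
\[
\Pr[x\text{ is wrong at time }t]\le\sum_{k\ge1}\big(CT^2v^{-3}\delta_1\big)^k .
\]
If the ratio of this series is at most $1/2$, Eq.~\eqref{toombound} follows. Otherwise it holds trivially, for $C_0$ large enough. \qed

\end{document}
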